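# Finite-Sample Robust Simulation Based Inference for the Hellinger Projection

Claude

*Autonomous unpublished manuscript*

*When a simulator is misspecified, a natural target is the parameter whose distribution is closest to the truth in Hellinger distance. Tomaselli, Ventura and Wasserman (2025) gave a confidence set for this parameter with asymptotic coverage, assuming a central limit theorem and a smooth p-value function. We construct a set with coverage at least $1-\alpha$ for every sample size and simulation budget. The density ratios may have any known positive Hölder smoothness and may vanish, and the model may be irregular. We also determine how small such a set can be. The answer depends on the degree of misspecification and on the size of the model's scores, and it passes through three regimes. Our set attains it within a logarithmic factor without knowing either quantity. For a correct but arbitrarily irregular model, the rate is exact.*

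## 1 Introduction

Simulation based inference (SBI) replaces likelihood evaluations with draws from a model $\{p_\theta:\theta\in\Theta\}$. If the true density $p$ lies outside the model, one can target a *projection parameter* $\theta^*$, which minimizes a discrepancy between $p_\theta$ and $p$. The Hellinger distance is a classical choice because it combines robustness with efficiency (Beran, 1977).

Tomaselli, Ventura and Wasserman (2025), henceforth TVW, obtain a confidence set for $\theta^*$ by inverting tests of relative fit. Their main result, Theorem 3, gives coverage $1-\alpha$ up to two remainders, one from the $n$ observations and one from the $N$ simulated parameter values. It assumes an asymptotically Normal test statistic and a Hölder smooth p-value function. For the Hellinger distance, their justification of Normality requires smoothness above half the dimension and density ratio estimates with error $o_P(n^{-1/4})$. The theorem does not bound the size of the set.

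Of the three discrepancies in TVW, the Hellinger distance is the difficult one. Differences of power divergences or of squared kernel distances are affine in $p$, while Hellinger differences involve $\sqrt p$. Park, Balakrishnan and Wasserman (2023) give finite-sample sets that meet a set of approximate Hellinger projections. To cover $\theta^*$ itself, they enlarge the set using a known bound on the misspecification. Takatsu and Kuchibhotla (2025) give a general theory of validity and size, which takes an estimator of the criterion as input. Divergence estimation is well understood for densities bounded away from zero (Krishnamurthy et al., 2014), and Han et al. (2020) show for entropy that rates change without that bound. The three regimes we find resemble those of tolerant testing (Canonne et al., 2022; Kania et al., 2025). We know of no earlier minimax result for confidence sets for the Hellinger projection.

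**Contributions.**

(1) We strengthen Theorem 3 of TVW, for the Hellinger distance, to finite-sample coverage of all projection parameters at once. Both remainders, the Normality assumption and the smoothness threshold are removed (Section 5).

(2) We bound the size of the set. The bound adapts to the unknown misspecification and to the regularity of the model (Section 5).

(3) We prove a lower bound that matches within a factor $\log n$ at every level of misspecification and regularity (Section 6).

Section 2 gives the setting. Sections 3 and 4 develop our two tools, a Hellinger confidence ball that shrinks when the model fits well and a trimmed one-step estimator. All proofs are in the Appendix.

## 2 The Projection Parameter

The sample space is $\mathbb R^D$ or $[0,1]^D$. As in TVW, fix a known reference distribution $G$ with density $g$, and let $r=p/g$ and $s_\theta=p_\theta/g$. Integrals, the inner product $\langle\cdot,\cdot\rangle$ and the $L_2$ norm $\|\cdot\|$ are with respect to $G$. Put $f=\sqrt r$ and $f_\theta=\sqrt{s_\theta}$, so the Hellinger distance is $h(p_\theta,p)=\|f_\theta-f\|$. Let $\Theta^*$ be its set of minimizers, assumed nonempty, and let
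$$
\Delta(\theta,\theta')=h^2(p_\theta,p)-h^2(p_{\theta'},p)=2\langle f,f_{\theta'}-f_\theta\rangle .
$$

Let $\mathcal H(\beta,M)$ be the Hölder ball of probability densities with respect to $G$. Derivatives of order less than $\beta$, including the function itself, are bounded by $M$. Those of order $\lceil\beta\rceil-1$ are Hölder continuous with exponent $\beta-\lceil\beta\rceil+1$ and constant $M$.

**Assumption (A).** For known $\beta,\beta'>0$ and $M$, we have $r\in\mathcal H(\beta,M)$ and $s_\theta\in\mathcal H(\beta',M)$ for all $\theta$. The distribution $G$ has a finite moment of order greater than $\max(\beta,\beta')$.

We observe $4n$ iid draws from $p$, split into four groups $\mathcal D_0,\dots,\mathcal D_3$ of size $n$. Independently, we simulate $m$ draws at each of $\theta_1,\dots,\theta_N$. These values are fixed or chosen independently of the data, and $n,m\ge2$.

To pass from the simulated values to the rest of $\Theta$, we use any known bound $\omega(\theta,\theta')\ge h(p_\theta,p_{\theta'})$ with $\omega(\theta,\theta)=0$. A remark in Section 5 treats the case where no useful bound is known. Let $\omega_N=\sup_\theta\min_j\omega(\theta,\theta_j)$.

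Two rates appear throughout:
$$
\epsilon_n=\Bigl(\frac{\log n}{n}\Bigr)^{\beta/(2\beta+2D)},\qquad \gamma_n=n^{-\beta/(2\beta+D)} .
$$
Unless stated otherwise, constants $C$ depend only on $\beta,\beta',M,D,G$. They may change from line to line.

## 3 Confidence Balls for Density Ratios

The first ball does not use the model.

**Lemma 1.** *Let $\delta\in(0,1/3]$. From $n$ draws one can construct bounded functions $0\le\underline f<\overline f$ with*
$$
\|\overline f-\underline f\|\le C\{\log(n/\delta)/n\}^{\beta/(2\beta+2D)},
$$
*such that $P(\underline f\le f\le\overline f)\ge1-\delta$ for every $r\in\mathcal H(\beta,M)$.*

The second ball is centered near the model, and its radius is estimated from fresh data. This follows the strategy of Robins and van der Vaart (2006) for $L_2$ balls. Here the distance is not a quadratic functional of $r$, and the bracket from Lemma 1 lets us compare it with one.

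**Lemma 2.** *Fix $s\in\mathcal H(\beta,M)$, a bounded function $b>0$ and $\delta\in(0,1/3]$. From $2n$ draws one can construct $\hat\rho$ with the following property. If $r\in\mathcal H(\beta,M)$ and $|f-\sqrt s|\le b$, then with probability at least $1-\delta$,*
$$
\|f-\sqrt s\|^2\le\hat\rho^2\le C\delta^{-2}\bigl(\gamma_n^2+\|f-\sqrt s\|\,\|b\|\bigr).
$$

To choose the center we use selection by robust tests (Birgé, 2006; Baraud, 2011). Given densities $p_1,\dots,p_N$, a level $\delta\le1/3$ and $n$ draws from any $p$, this yields an index $\hat\jmath$ such that, with probability at least $1-\delta$,
$$
h^2(p_{\hat\jmath},p)\le C_0\Bigl\{\min_jh^2(p_j,p)+\frac{\log(N/\delta)}n\Bigr\},\tag{1}
$$
where $C_0$ is universal.

## 4 A Trimmed One-Step Estimator

A test of relative fit needs an estimate of $\langle f,w\rangle$ for a given $w$. TVW use a one-step estimator and trim its ratios in practice. With a confidence ball for $f$, the trimming level can be chosen to minimize an explicit error bound. The expansion of the square root used here also underlies the tests of Baraud (2011).

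Let $\sigma\ge0$ and $w$ be in $L_2(G)$, and let $\rho\geq0$ and $L>0$. Define
$$
B(w)=\|w\|\sqrt{L/n}+\min_{t\ge0}\Bigl\{t(\rho^2+L/n)+\rho\,\|(|w|-t\sigma)_+\|\Bigr\}.\tag{2}
$$
For the smallest minimizing $t$, let $\psi$ be $w/\sigma$ clipped to $[-t,t]$, with $\psi=0$ where $\sigma=0$. From $Y_1,\dots,Y_n\sim p$, compute
$$
T(w)=\langle\sigma,w\rangle+\frac1{2n}\sum_i\psi(Y_i)-\frac12\int\psi\sigma^2 .\tag{3}
$$

**Lemma 3.** *If $\|f-\sigma\|\le\rho$, then $|T(w)-\langle f,w\rangle|\le B(w)$ with probability at least $1-2e^{-L}$.*

## 5 Finite-Sample Confidence Sets

**Algorithm 1.** Set $\delta=\alpha/5$ and $L=\log(4N^2/\delta)$.

1. For each $j$, apply Lemma 1 to the draws at $\theta_j$, with smoothness $\beta'$ and level $\delta/N$. Let $\hat f_j$ be the upper function and $e_j$ the $L_2$ width of the bracket.
2. Apply Lemma 1 to $\mathcal D_0$. Set $\sigma_1=\overline f$ and $\rho_1=\|\overline f-\underline f\|$.
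3. Let $\tilde s_j$ minimize $\|\sqrt s-\hat f_j\|$ over $s\in\mathcal H(\beta,M)$, to within $1/n$. Use $\mathcal D_0$ to select one of the $\tilde s_j$ as in (1), and let $\sigma_2$ be its square root.
4. Apply Lemma 2 to $\mathcal D_1\cup\mathcal D_2$ with $s=\sigma_2^2$ and $b=\max(|\overline f-\sigma_2|,|\underline f-\sigma_2|)$. Set $\rho_2=\hat\rho$.
5. For $i=1,2$, define $B_i$ and $T_i$ by (2) and (3), using $(\sigma_i,\rho_i)$ and $\mathcal D_3$. Let
$$
\Gamma_{jl}=\max_{i=1,2}\bigl\{T_i(\hat f_l-\hat f_j)-B_i(\hat f_l-\hat f_j)\bigr\}-e_j-e_l .
$$
6. Return $\hat C=\{\theta:\ \Gamma_{jl}\le\omega(\theta,\theta_j)\text{ for all }j,l\}$.

Fix $\theta^*\in\Theta^*$ and write $h_\theta=h(p_\theta,p_{\theta^*})$. Three quantities govern the size of $\hat C$.

- The *misspecification* is $\mu=h(p_{\theta^*},p)$.
- The *simulation error* is $\xi=\{\log(mN)/m\}^{\beta'/(2\beta'+2D)}+\omega_N$.
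- The *score size* $\Lambda_\theta$ is the smallest $\Lambda\ge1$ with
$$
\bigl\|(|f_\theta-f_{\theta^*}|-\Lambda h_\theta f_{\theta^*})_+\bigr\|\le h_\theta/\sqrt n ,
$$
or $\infty$ if there is none. It is bounded near $\theta^*$ for a smooth model with bounded scores and nonsingular information. It can be infinite when the support depends on $\theta$.

Define
$$
R_n(\mu,\Lambda)=\sqrt{\frac{\log n}n}+\min\bigl\{\epsilon_n,\ \sqrt V,\ \Lambda V\bigr\},\qquad V=\gamma_n^2+\mu\epsilon_n .
$$

**Theorem 4.** *Under Assumption (A), for every $\alpha\in(0,1)$ and all $n,m,N$, there is an event of probability at least $1-\alpha$ on which both statements below hold.*

*(a) $\Theta^*\subset\hat C$.*

*(b) If $N\le n^A$, then for every $\theta^*\in\Theta^*$ and every $\theta\in\hat C$,*
$$
\Delta(\theta,\theta^*)\le C\bigl\{h_\theta\,R_n(\mu+\xi,\Lambda_\theta)+\xi\bigr\},
$$
*where $C$ may also depend on $\alpha$ and $A$.*

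Suppose that enough simulations are run to make $\xi\le1/n$. If the criterion has quadratic growth, $\Delta(\theta,\theta^*)\ge c\,h_\theta^2$, then (b) gives
$$
h_\theta\le C\,R_n(\mu,\Lambda_\theta)\quad\text{for all }\theta\in\hat C,\tag{4}
$$
with $C$ also depending on $c$. Quadratic growth is automatic when the model is correct. In general $\Delta(\theta,\theta^*)\ge h_\theta^2-2\mu h_\theta$, so (4) always holds after adding $2\mu$ to the right side.

**Remark.** *If no useful $\omega$ is known, take $\omega=\sqrt2$ off the diagonal. To decide whether to retain a given $\theta$, add it to the simulated values and run Algorithm 1. Applying (a) to the list that contains $\theta^*$ shows that each $\theta^*$ is retained with probability at least $1-\alpha$. This needs no continuity in $\theta$.*

**Remark.** *Any further confidence ball $(\sigma,\rho)$ built without $\mathcal D_3$ can be added in step 5, after adjusting the error levels. If $|f_\theta-f_{\theta^*}|\le\Lambda h_\theta f$, taking $t=\Lambda h_\theta$ in (2) replaces $R_n$ by $\sqrt{\log n/n}+\Lambda(\rho^2+\log n/n)$. Thus a ball of radius $O(n^{-1/4})$, the accuracy TVW ask of their ratio estimates, gives a nearly root-$n$ set under this condition when $\Lambda$ is bounded.*

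## 6 Optimality

Let $\underline\epsilon_n=\epsilon_n/\log n$ and
$$
\underline R_n(\mu,\Lambda)=n^{-1/2}+\min\bigl\{\underline\epsilon_n,\ \sqrt{\underline V},\ \Lambda\underline V\bigr\},\qquad\underline V=\gamma_n^2+\mu\underline\epsilon_n .
$$
Then $R_n\le\underline R_n\log n$ for $n\ge3$.

**Theorem 5.** *Let $G$ be uniform on $[0,1]^D$ and $\alpha\le1/3$. There are $c,M_0,n_0>0$, depending only on $\beta,\beta',D$, such that the following holds for all $M\ge M_0$, $n\ge n_0$, $\mu\in[0,1]$ and $\Lambda\in[6,\infty]$.*

*There is a one-parameter model with $s_\theta\in\mathcal H(\beta',M)$ and all score sizes at most $\Lambda$ that has this property. Let $\tilde C$ be any set, built from the $4n$ observations and the exact model densities, that covers each projection parameter with probability at least $1-\alpha$ for every $r\in\mathcal H(\beta,M)$. Then some $r\in\mathcal H(\beta,M)$ has misspecification at most $\mu$, satisfies $\Delta(\theta,\theta^*)\ge h_\theta^2/2$ for all $\theta$, and has*
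$$
P\bigl(h_\theta\ge c\,\underline R_n(\mu,\Lambda)\text{ for some }\theta\in\tilde C\bigr)\ge1/2 .
$$

So (4) cannot be improved by more than a factor $\log n$, even with unlimited simulation. Up to logarithms, the optimal radius is as follows.

| Misspecification | Arbitrary models | Bounded score size |
|---|---|---|
| $\mu\le\gamma_n^2/\epsilon_n$ | $n^{-\beta/(2\beta+D)}$ | $n^{-1/2}+n^{-2\beta/(2\beta+D)}$ |
| $\gamma_n^2/\epsilon_n\le\mu\le\epsilon_n$ | $\sqrt{\mu\epsilon_n}$ | $n^{-1/2}+\mu\epsilon_n$ |
| $\mu\ge\epsilon_n$ | $\epsilon_n$ | $n^{-1/2}+\mu\epsilon_n$ |

When $\mu=0$ and the model is arbitrary, the two bounds agree up to a constant. When $\mu=0$ and the score size is bounded, a nearly root-$n$ radius is attainable uniformly over models if and only if $\beta\ge D/2$. The half-dimension threshold therefore governs the size of the set but is not needed for coverage. Under fixed misspecification, no finite smoothness gives a uniformly root-$n$ radius.

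For $\mu=0$, the density $r$ in Theorem 5 is infinitely smooth, with each derivative bounded uniformly in $n$. The radius is thus set by the class over which coverage is required, and estimating $\beta$ cannot improve it.

## 7 Application: Gaussian Location

Let $p_\theta=N(\theta,1)$ with $\Theta$ a compact interval, and let $g=N(0,2)$. The ratios $s_\theta$ have bounded derivatives of every order but are not bounded away from zero. We may take $\omega(\theta,\theta')=|\theta-\theta'|/2$. Theorem 4 gives coverage for every $p$ with $p/g\in\mathcal H(\beta,M)$.

Suppose now that the model is correct, $\beta\ge1/2$, $\xi\le1/n$ and $N\le n^A$. By (4), every $\theta\in\hat C$ has $|\theta-\theta^*|\le C\gamma_n$. With $a=\theta-\theta^*$,
$$
f_\theta(y)/f_{\theta^*}(y)=\exp\{a(y-\theta^*)/2-a^2/4\}.
$$
Truncating at $|y-\theta^*|=C\sqrt{\log n}$ shows that $\Lambda_\theta\le C\sqrt{\log n}$. A second use of (4) gives $|\theta-\theta^*|\le C\sqrt{\log n/n}$.

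## 8 Conclusion

The Hellinger projection of a simulator admits finite-sample confidence sets at every positive smoothness, and one procedure is nearly optimal at all levels of misspecification and regularity. It needs known Hölder constants, and we have not studied its computation or practical performance. Closing the logarithmic gap and finding the smallest sufficient simulation budget remain open.

## References

Baraud, Y. (2011). Estimator selection with respect to Hellinger-type risks. *Probab. Theory Related Fields* 151.

Beran, R. (1977). Minimum Hellinger distance estimates for parametric models. *Ann. Statist.* 5.

Birgé, L. (2006). Model selection via testing: an alternative to (penalized) maximum likelihood estimators. *Ann. Inst. H. Poincaré Probab. Statist.* 42.

Birman, M. and Solomyak, M. (1967). Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$. *Mat. Sb.* 73.

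Canonne, C., Jain, A., Kamath, G. and Li, J. (2022). The price of tolerance in distribution testing. *COLT*.

Han, Y., Jiao, J., Weissman, T. and Wu, Y. (2020). Optimal rates of entropy estimation over Lipschitz balls. *Ann. Statist.* 48.

Kania, L., Manole, T., Wasserman, L. and Balakrishnan, S. (2025). Testing imprecise hypotheses. Preprint.

Krishnamurthy, A., Kandasamy, K., Póczos, B. and Wasserman, L. (2014). Nonparametric estimation of Rényi divergence and friends. *ICML*.

Park, B., Balakrishnan, S. and Wasserman, L. (2023). Robust universal inference for misspecified models. arXiv:2307.04034.

Robins, J. and van der Vaart, A. (2006). Adaptive nonparametric confidence sets. *Ann. Statist.* 34.

Takatsu, K. and Kuchibhotla, A. K. (2025). Honest inference for stochastic optimization. arXiv:2501.07772.

Tomaselli, L., Ventura, V. and Wasserman, L. (2025). Robust simulation based inference. arXiv:2508.02404.

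Wu, Y. and Yang, P. (2016). Minimax rates of entropy estimation on large alphabets via best polynomial approximation. *IEEE Trans. Inform. Theory* 62.

## Appendix: Proofs

Until the proof of Theorem 5, "polynomial" means a polynomial of degree less than $\beta$, and $q$ is the dimension of that space. We write $P\phi=\int\phi r$. We need two auxiliary lemmas. The first uses the partition of Birman and Solomyak (1967), and the second uses the determinant argument behind Auerbach's lemma.

**Lemma 6.** *For $\eta\in(0,1]$, the sample space splits into $k\le C\eta^{-D/(\beta+D)}$ cubes $I$ with $G(I)>0$ and a remainder $I_0$ with $G(I_0)\le C\eta^{\beta/(\beta+D)}$. For each $r\in\mathcal H(\beta,M)$ and each cube $I$, some polynomial $\pi$ satisfies $r\le\pi\le r+\eta/G(I)$ on $I$.*

**Proof.** On a cube of side $\ell\le1$, a shifted Taylor polynomial lies between $r$ and $r+c_0\ell^\beta$, for a constant $c_0$. Assign the unit lattice cubes $K$ with $c_0G(K)\le\eta$ to $I_0$. Split the others dyadically until every piece satisfies $c_0\ell^\beta G(I)\le\eta$, and add the $G$-null pieces to $I_0$.

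Let $a=D/(\beta+D)$. At depth $i$ inside $K$, at most $\min\{2^{iD},c_0G(K)2^{-i\beta}/\eta\}$ cubes are split. Summing over $i$ shows that $K$ yields at most $C(G(K)/\eta)^a$ pieces. With $S=\sum_KG(K)^a$, we get $k\le CS\eta^{-a}$ and $G(I_0)\le S(\eta/c_0)^{1-a}$.

Finally, let $y_K$ be the center of $K$ and let $G$ have a finite moment of order $\bar\beta>\beta$. Hölder's inequality gives
$$
S\le\Bigl(\sum_KG(K)(1+|y_K|)^{\bar\beta}\Bigr)^a\Bigl(\sum_K(1+|y_K|)^{-\bar\beta D/\beta}\Bigr)^{1-a}<\infty.\qquad\Box
$$

**Lemma 7.** *Fix one of these cubes $I$ and a bounded weight $v\ge0$ on $I$. Let $\Phi$ be the set of functions $\phi$ supported on $I$ with $|\phi|\le1/\eta$ and $\int\phi^2v\le1/\eta$. There are $\phi_1,\dots,\phi_q\in\Phi$ and a bounded function $E>0$ on $I$ with*
$$
\int_I\frac{E^2}{v+E}\le4q^2\eta\tag{5}
$$
*and the following property. Suppose $d$ is uniformly within $\eta/G(I)$ of a polynomial on $I$, and let $a_*=\max_i|\int\phi_id|$. Then*
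$$
|d|\le(1+a_*)E\ \text{ on }I,\qquad\int\phi_i^2(v+|d|)\le3q(1+a_*)/\eta .\tag{6}
$$

**Proof.** Let $m_1,\dots,m_q$ be the monomials. The set $\Phi$ is weakly compact in $L_2(G)$, so we can choose $\phi_1,\dots,\phi_q\in\Phi$ to maximize $|\det(\int\phi_im_j)|$. The maximum is positive, because $\Phi$ contains small multiples of the monomials restricted to $I$ and their Gram matrix is nonsingular.

Let $\pi_1,\dots,\pi_q$ be the polynomials with $\int\phi_i\pi_j=\mathbb I(i=j)$. Replacing $\phi_j$ by $\phi\in\Phi$ multiplies the determinant by $\int\phi\pi_j$, so $|\int\phi\pi_j|\le1$. Applying this to $|\phi|\operatorname{sign}(\pi_j)$ shows that $E=\sum_j|\pi_j|+\eta/G(I)$ satisfies
$$
\int|\phi|E\le q+1\le2q\quad\text{for all }\phi\in\Phi.\tag{7}
$$
Let $W$ be the integral in (5). The function $\min\{\eta^{-1},(\eta W)^{-1/2}\}E/(v+E)$ belongs to $\Phi$. Hence (7) gives $\min\{W/\eta,\sqrt{W/\eta}\}\le2q$, which proves (5).

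If $\pi$ approximates $d$ as stated, then $|\int\phi_j\pi|\le a_*+1$ and $\pi=\sum_j(\int\phi_j\pi)\pi_j$. This gives the first part of (6). The second part follows because $\int\phi_i^2E\le2q/\eta$ by (7). $\Box$

**Proof of Lemma 1.** Let $\eta=C_1\log(n/\delta)/n$ with $C_1\ge1$ large. If $\eta>1$, use the bracket $[0,\sqrt M]$ everywhere. Otherwise apply Lemma 6 and use that bracket on $I_0$.

On each cube $I$, take an $\eta$-net in $L_1(G)$ of the polynomials that are nonnegative on $I$ and have integral at most 2 over $I$. A volume argument gives a net with at most $(5/\eta)^q\le(5n)^q$ elements. By Lemma 6, one of them is within $2\eta$ of $r$ in $L_1$.

For each net element $v$, apply Lemma 7 with weight $v$ and $d=r-v$. Estimate $a_i=\int\phi_id$ by $\hat a_i=n^{-1}\sum_l\phi_i(Y_l)-\int\phi_iv$. By (6), $P\phi_i^2\le3q(1+a_*)/\eta$. There are at most $Cn^{q+1}$ triples $(I,v,i)$. For $C_1$ large, Bernstein's inequality and a union bound therefore show that, with probability at least $1-\delta$,
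$$
|\hat a_i-a_i|\le\sqrt{1+a_*}\quad\text{for all }(I,v,i).
$$

On each cube select the $v$ that minimizes $\max_i|\hat a_i|$. The net element near $r$ has $a_*\le2$, so this minimum is at most 4. The selected element then satisfies $a_*\le4+\sqrt{1+a_*}$, so $a_*\le7$. By (6), $|r-v|\le8E$.

Set $\underline f=\sqrt{(v-8E)_+}$ and $\overline f=\sqrt{v+8E}$ on $I$. Then $\overline f-\underline f\le16E/\sqrt{v+E}$. By (5), whatever the data,
$$
\|\overline f-\underline f\|^2\le Ck\eta+MG(I_0)\le C\eta^{\beta/(\beta+D)}.\qquad\Box
$$

**Proof of Lemma 2.** Write $\gamma=\gamma_n$, $u=f-\sqrt s$, $\rho=\|u\|$ and $d=r-s$. Apply Lemma 6 with $\eta=n^{-2(\beta+D)/(2\beta+D)}$. Then
$$
k\eta+G(I_0)\le C\gamma^2,\qquad(n^2\eta)^{-1}=\gamma^2,\qquad n^{-1}\le\gamma^2 .
$$
On each cube, $d$ is within $\eta/G(I)$ of a polynomial. For $\lambda\in(0,1]$, apply Lemma 7 with weight $v=s+\lambda b^2$. Let $a_I\in\mathbb R^q$ have entries $\int\phi_id$, and put $Q=\eta\sum_I|a_I|^2$.

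*Comparison of $Q$ and $\rho^2$.* We claim that
$$
\rho^2\le\lambda\|b\|^2+C(Q+\gamma^2),\qquad Q\le8q\rho^2/\lambda .\tag{8}
$$
Where $|d|\le\lambda b^2$, we have $u^2\le|d|\le\lambda b^2$. Elsewhere $v+|d|\le3(r+s)$, so (6) gives
$$
u^2\le\frac{d^2}{r+s}\le\frac{3d^2}{v+|d|}\le\frac{3(1+|a_I|)^2E^2}{v+E}\quad\text{on }I.
$$
Integrate using (5), and use $u^2\le M$ on $I_0$. This proves the first inequality in (8).

For the second, $d^2=u^2(2\sqrt s+u)^2\le u^2(8s+2b^2)\le8u^2v/\lambda$. By Cauchy–Schwarz, $\eta(\int\phi_id)^2\le(8/\lambda)\int_Iu^2$. Now sum over $i$ and $I$.

*Estimation of $Q$.* Stack the $a_I$ into a vector $a$ and the test functions into a vector $\phi$. Let $\hat a$ and $\hat a'$ be the sample means of $\phi(Y)-\int\phi s$ over the two halves of the data. Then $\hat Q=\eta\,\hat a^\top\hat a'$ is unbiased for $Q$.

The covariance of $\hat a$ is dominated by $\Sigma=n^{-1}P(\phi\phi^\top)$. This matrix is block diagonal, and by (6) its block for $I$ has trace at most $C(1+|a_I|)/(n\eta)$. Hence
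$$
\begin{aligned}
\operatorname{Var}\hat Q&\le\eta^2(2a^\top\Sigma a+\operatorname{tr}\Sigma^2)
\le C\sum_I\Bigl\{\frac{\eta(|a_I|^2+|a_I|^3)}n+\frac{1+|a_I|^2}{n^2}\Bigr\}\\
&\le C(Q\gamma^2+Q^{3/2}\gamma+\gamma^4)\le C\gamma(Q+\gamma^2)^{3/2}.
\end{aligned}
$$
For any $\delta'\in(0,1)$, the inequalities of Chebyshev and Young give, with probability at least $1-\delta'$,
$$
|\hat Q-Q|\le Q/2+C\gamma^2/\delta'^2.\tag{9}
$$

*Choice of $\lambda$.* Let $\lambda_j=\min(1,2^j\gamma^2/\|b\|^2)$ for $j=1,2,\dots$, stopping at the first value equal to 1. Let $Q_j$ and $\hat Q_j$ correspond to $\lambda_j$. With probability at least $1-\delta$, (9) holds for every $j$ with $\delta'=\delta/(2j^2)$. Define
$$
\hat\rho^2=\min_j\Bigl\{\lambda_j\|b\|^2+C_2\bigl((\hat Q_j)_++j^4\gamma^2/\delta^2\bigr)\Bigr\}.
$$
For $C_2$ large, (8) and (9) give $\rho\le\hat\rho$.

For the upper bound, take the first $j$ with $2^j\gamma^2\ge\rho\|b\|$. This index is in the list because $\rho\le\|b\|$. It satisfies $2^j\gamma^2\le2(\gamma^2+\rho\|b\|)$ and $\lambda_j\ge\rho/\|b\|$, so $Q_j\le8q\rho\|b\|$ by (8). The result follows from (9) and $j^4\le C2^j$. $\Box$

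**Proof of Lemma 3.** Let $u=f-\sigma$, so that $r-\sigma^2=2\sigma u+u^2$. With $P_n$ the empirical distribution,
$$
\langle f,w\rangle-T(w)=\tfrac12(P-P_n)\psi-\tfrac12\int\psi u^2+\langle u,w-\sigma\psi\rangle .
$$
In absolute value, the second term is at most $t\rho^2/2$. The third is at most $\rho\|(|w|-t\sigma)_+\|$, because $|w-\sigma\psi|=(|w|-t\sigma)_+$.

Also $(P\psi^2)^{1/2}=\|f\psi\|\le\|w\|+t\rho$. By Bernstein's inequality, with probability at least $1-2e^{-L}$,
$$
\tfrac12|(P-P_n)\psi|\le(\|w\|+t\rho)\sqrt{\frac L{2n}}+\frac{tL}{3n}\le\|w\|\sqrt{\frac Ln}+\frac{t\rho^2}2+\frac{tL}n .
$$
Adding the three bounds gives $B(w)$. $\Box$

**Proof of Theorem 4.** Consider five events:

1. all the simulation brackets are valid;
2. the data bracket is valid;
3. the selection in step 3 satisfies (1);
4. the conclusion of Lemma 2 holds in step 4;
5. the conclusion of Lemma 3 holds for all $2N^2$ triples $(i,j,l)$ in step 5.

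For each event, the probability that it fails while the earlier ones hold is at most $\delta$. For the last two, this follows by conditioning on everything except the data used in that step. So all five hold with probability at least $1-\alpha$, and we assume that they do.

(a) For any $\theta^*\in\Theta^*$ and all $j,l$,
$$
\Gamma_{jl}\le\langle f,f_{\theta_l}-f_{\theta_j}\rangle\le\langle f,f_{\theta^*}-f_{\theta_j}\rangle\le\omega(\theta^*,\theta_j).
$$

(b) Let $\bar\mu=\mu+\xi$ and $V=\gamma_n^2+\bar\mu\epsilon_n$. We have $L\le C\log n$, $e_j\le C\xi$ and $\rho_1\le C\epsilon_n$. Since $(2\beta+D)^2>4\beta(\beta+D)$, we also have
$$
\epsilon_n\sqrt{\log n/n}+\log n/n\le C\gamma_n^2 .\tag{10}
$$

Because $r$ is a candidate in step 3, $\|\sqrt{\tilde s_j}-f\|\le2\|\hat f_j-f\|+1/n$. Taking $\theta_j$ near $\theta^*$ in (1) gives $\|f-\sigma_2\|\le C(\bar\mu+\sqrt{\log n/n})$. Moreover $\|b\|\le\|f-\sigma_2\|+\rho_1$. Lemma 2 and (10) now give $\rho_2^2\le C(V+\bar\mu^2)$.

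Let $(\sigma,\rho)$ be the ball with the smaller radius, and let $B$ be its error bound (2). Considering $\bar\mu\le\epsilon_n$ and $\bar\mu>\epsilon_n$ separately gives
$$
\rho\le C\min(\epsilon_n,\sqrt V),\qquad\rho^2+\rho\mu+L/n\le CV.\tag{11}
$$

Take $\theta\in\hat C$, and choose $j,l$ with $\omega(\theta,\theta_j)\le\omega_N$ and $\omega(\theta^*,\theta_l)\le\omega_N$. Put $w=f_{\theta^*}-f_\theta$ and $\hat w=\hat f_l-\hat f_j$, so that $\|\hat w-w\|\le C\xi$. Since $\Gamma_{jl}\le\omega_N$, we have $\langle f,\hat w\rangle\le2B(\hat w)+C\xi$. The map $B$ is Lipschitz with constant $\sqrt{L/n}+\rho\le C$. Therefore
$$
\Delta(\theta,\theta^*)=2\langle f,w\rangle\le4B(w)+C\xi .
$$

Taking $t=0$ in (2) gives $B(w)\le h_\theta(\sqrt{L/n}+\rho)$. If $\Lambda_\theta<\infty$, we may instead take $t=\Lambda_\theta h_\theta$. Since $\|\sigma-f_{\theta^*}\|\le\rho+\mu$,
$$
\|(|w|-t\sigma)_+\|\le h_\theta/\sqrt n+t(\rho+\mu).
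$$
This gives $B(w)\le Ch_\theta\{\sqrt{L/n}+\Lambda_\theta(\rho^2+\rho\mu+L/n)\}$. Inserting (11) into the two bounds proves (b). $\Box$

**Proof of Theorem 5.** We use two priors with matching moments, a method developed for related problems by Wu and Yang (2016), Han et al. (2020) and Canonne et al. (2022).

*The model.* Fix nonnegative $C^\infty$ functions $b_0,b_1,b_2$ with unit norms and disjoint supports. Let $b_0$ equal a constant $\bar b\in(0,2]$ on the slab $\{y_1\le1/4\}$, and put $b_\pm=(b_1\pm b_2)/\sqrt2$. For $x\in(0,1/2]$, let $\kappa=\min(1,\Lambda x)/3$ and
$$
\sigma_x=xb_0+\sqrt{1-x^2}\,b_+,\qquad
\dot f=\kappa\bigl(\sqrt{1-x^2}\,b_0-xb_+\bigr)+\sqrt{1-\kappa^2}\,b_- .
$$
These two functions are orthonormal, and $|\dot f|\le\Lambda'\sigma_x$ with $\Lambda'=\max(2,\kappa/x)\le\Lambda/3$. Define
$$
f_\theta=\sigma_x\cos\theta+\dot f\sin\theta,\qquad|\theta|\le1/(2\Lambda').
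$$
Then $f_\theta\ge0.46\,\sigma_x$ and $|f_\theta-f_{\theta'}|\le(\Lambda'+\frac14)\|f_\theta-f_{\theta'}\|\,\sigma_x$. So all score sizes are at most $3\Lambda'\le\Lambda$. For $M_0$ large, $f_\theta^2$ lies in both Hölder balls.

*The term $n^{-1/2}$.* Take $x=1/2$ and $\theta=c_1/\sqrt n$, with $c_1$ small. The laws of the sample under $p_0$ and $p_\theta$ are within $2c_1$ in total variation. Hence under $p_0$, the set $\tilde C$ contains $\theta$ with probability at least $1/2$. Since we may choose the model according to the larger of the two terms in $\underline R_n$, it remains to treat the second term.

*The perturbations.* Write $\underline\epsilon=\underline\epsilon_n$, and let $c_1>0$ be a small constant. We distinguish two cases.

- Case I, $\mu\underline\epsilon\le\gamma_n^2$: put $x'=x=c_1\gamma_n$.
- Case II, $\mu\underline\epsilon>\gamma_n^2$: put $x'=c_1\min(\underline\epsilon,\sqrt{\mu\underline\epsilon})$ and $x=c_1\max(\mu,\sqrt{\mu\underline\epsilon})$.

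In both cases $x'\le x\le c_1$, and $\kappa x'=\min(x',\Lambda xx')/3$ is at least a constant multiple of the second term of $\underline R_n$.

On the slab, $\sigma_{x'}^2$ equals $\tau=(\bar bx')^2$. Tile the slab with $k$ cubes of side $\ell$. In Case I choose $\ell^\beta\asymp\tau$ with $\ell^\beta\ge\tau$. In Case II choose $\ell^{\beta+D}\asymp\log n/n$ with $\ell^{\beta+D}\le\log n/n$. Let $z=\tau/\ell^\beta$.

Fix a nonzero smooth bump $0\le\chi\le1$ supported inside the unit cube, and let $\chi_i$ be its rescaled copy on the $i$th tile. For $U_1,\dots,U_k\in[-z,1]$, set
$$
\tilde r=\sigma_{x'}^2+\ell^\beta\sum_iU_i\chi_i,\qquad r=\tilde r\Big/\int\tilde r .
$$
Then $\tilde r\ge0$, $\int\tilde r\in[1/2,2]$, and $r\in\mathcal H(\beta,M)$ for $M_0$ large.

*The priors.* Under each of the priors $\Pi_0$ and $\Pi_1$, the $U_i$ are iid. In Case I, let $U_i=0$ under $\Pi_0$. Under $\Pi_1$, let $U_i$ take the values $-z,0,z$ with probabilities $\frac14,\frac12,\frac14$. The two laws share $J=1$ moment.

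In Case II, let $J=\lceil400\log n\rceil$. Then $\ell^\beta/J^2\asymp\underline\epsilon^2$, so $J^2z\le Cc_1^2$. Markov's inequality for derivatives, together with the Chebyshev bound on growth outside an interval, shows that every polynomial $\pi$ of degree less than $J$ satisfies
$$
\Bigl|\frac z2\{\pi(z)-\pi(-z)\}\Bigr|\le z^2\max_{[-z,z]}|\pi'|\le CJ^2z^2\max_{[J^{-2},1]}|\pi| .
$$
By the Hahn–Banach and Riesz theorems, there is a signed measure $\nu=\nu_+-\nu_-$ on $[J^{-2},1]$, of total variation at most $CJ^2z^2$, such that $\int\pi\,d\nu=\frac z2\{\pi(z)-\pi(-z)\}$ for all these $\pi$. Give $U_i$ the law
$$
\frac{\nu_+(du)}{2u}\ \text{ under }\Pi_0,\qquad
\frac{\delta_z+\delta_{-z}}4+\frac{\nu_-(du)}{2u}\ \text{ under }\Pi_1,
$$
with the remaining mass at zero. These are probability laws because $CJ^4z^2\le1/2$ for small $c_1$. Taking $\pi(u)=u^{j-1}$ shows that their moments of orders $j=1,\dots,J$ agree. Under either law,
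$$
\mathbb E\bigl[U_i\,\mathbb I(U_i>z)\bigr]\le CJ^2z^2 .\tag{12}
$$

*Misspecification under $\Pi_0$.* In Case I it is zero. In Case II, (12) gives
$$
\mathbb E\|\sqrt{\tilde r}-\sigma_{x'}\|^2\le\mathbb E\int|\tilde r-\sigma_{x'}^2|\le C\ell^\beta J^2z^2\le Cx'^4/\underline\epsilon^2\le Cc_1^4\mu^2 .
$$
Normalizing $\sqrt{\tilde r}$ at most doubles its distance from $\sigma_{x'}$. Also $\|\sigma_x-\sigma_{x'}\|\le2(x-x')\le2c_1\mu$. So for small $c_1$, $h(p,p_0)\le\mu$ with $\Pi_0$-probability at least $0.99$.

*Separation of the projections.* Let $F(u)=\int_{[0,1]^D}(\sqrt{1+u\chi/z}-1)$ and $\bar F=k^{-1}\sum_iF(U_i)$. Then $|F(u)|\le|u|/z$. The number $c_\chi=-F(z)-F(-z)$ lies in $(0,1)$ and depends only on $\chi$.

By (12), values $U_i>z$ contribute at most $Cc_1^2$ to $\bar F$ in expected absolute value, and in Case I they do not occur. The other values contribute an average of iid terms bounded by 1, and $k\to\infty$. So for small $c_1$ and large $n$, each of the following holds with probability at least $0.99$:
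$$
|\bar F|\le c_\chi/16\ \text{ under }\Pi_0,\qquad|\bar F+c_\chi/4|\le c_\chi/16\ \text{ under }\Pi_1.\tag{13}
$$

Put $X=\langle\sqrt{\tilde r}-\sigma_{x'},b_0\rangle=\bar b^2x'\bar F/4$. Under (13), $|X|\le x'$. The coordinates of $\sqrt{\tilde r}$ along $b_0,b_+,b_-$ are $x'+X$, $\sqrt{1-x'^2}$ and $0$. Hence $\langle f,f_\theta\rangle=H\cos(\theta-\theta^\circ)$ with $H>0$ and
$$
\theta^\circ=\arctan\Bigl[\kappa\tan\Bigl(\arctan\frac{x'+X}{\sqrt{1-x'^2}}-\arcsin x\Bigr)\Bigr].
$$
For small $c_1$ we have $|\theta^\circ|\le4\kappa x\le1/(2\Lambda')$, so $\theta^*=\theta^\circ$. We also have $\partial\theta^\circ/\partial X\ge\kappa/2$. Thus there are fixed numbers $\theta_-<\theta_+$, with $\theta_+-\theta_-$ at least a constant multiple of $\kappa x'$, such that (13) implies $\theta^*\ge\theta_+$ under $\Pi_0$ and $\theta^*\le\theta_-$ under $\Pi_1$.

Moreover $h_\theta=2\sin(|\theta-\theta^*|/2)$ and $\Delta(\theta,\theta^*)=Hh_\theta^2$. When the misspecification is at most $\mu\le1$, we have $H=1-h^2(p_{\theta^*},p)/2\ge1/2$.

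*The priors cannot be distinguished.* A Poisson process with intensity $16n\tilde r$ has at least $4n$ points except with probability at most $e^{-n}$. In that event, $4n$ of its points drawn at random without replacement are iid from $r$. It therefore suffices to compare the two Poisson mixtures.

On tile $i$, the process is the sum of a process that does not depend on $U_i$ and one with intensity $16n\ell^\beta(U_i+z)\chi_i$. Only the number of points in the second carries information. Its mean is affine in $U_i$ and at most $\lambda=32n\ell^{\beta+D}$. Expand the Poisson probabilities in powers of the mean and cancel the first $J$ moments. The total variation distance between the two mixtures is then at most
$$
k\sum_{j>J}\frac{(2\lambda)^j}{j!}.
$$
In Case I this is $O(n^2\ell^{2\beta+D})=O(c_1^{2(2\beta+D)/\beta})$. In Case II, $J\ge4e\lambda$, so it is at most $k2^{-J}\to0$. Hence for small $c_1$ and large $n$, the two mixture laws of the sample are within $0.01$ in total variation.

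*Completing the argument.* Let $\mathcal E$ be the event that $\tilde C$ contains some $\theta\le\theta_-$. By coverage, $\mathcal E$ has probability at least $1-\alpha-0.01$ under the $\Pi_1$ mixture, and so at least $1-\alpha-0.02$ under the $\Pi_0$ mixture. With $\Pi_0$-probability at least $0.98$, the density $r$ satisfies (13) and has misspecification at most $\mu$. For one such $r$, $P(\mathcal E)\ge1-\alpha-0.04\ge1/2$. On $\mathcal E$, the set $\tilde C$ contains a point with $h_\theta\ge(\theta_+-\theta_-)/2$, which proves the theorem. $\Box$
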